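# *Minimum constrained cuts and optimal pairings of node sets*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rizzi proved that the minimum capacity of a $T$-cut in an undirected graph equals the maximum value of a $T$-pairing. We extend this relation to all submodular functions by pairing node sets of bounded size, and we determine the constraints for which such an extension exists. They are the families of bounded *depth*. Depth at most $d$ means that, for every submodular function, each optimal member becomes an unconstrained minimizer after at most $d$ nodes are fixed on each side. Sets of at most $2d(d+1)$ nodes then suffice, and sets of at most one node suffice exactly for parity families. For fixed $d$, some optimal pairing can be verified in polynomial time by membership queries, without looking at the capacities. The result applies to even cuts, to a fixed number of parity constraints, and to a congruence modulo a fixed prime power.

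**Key words**: $T$-cut, $T$-pairing, min-max theorem, submodular function, parity family, congruence constraint.

## 1 Introduction

Let $V$ be a set of $n$ nodes. A function $f:2^V\to\mathbb R$ is *submodular* if
$$f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)\qquad\forall\,X,Y\subseteq V.$$
Cut capacities of graphs, digraphs and hypergraphs are examples. For a nonempty family $\mathcal F\subseteq 2^V$ put
$$\mu=\mu_f(\mathcal F)=\min\{f(S):S\in\mathcal F\}.$$

A *pair* $\pi=(A,B)$ consists of two disjoint, possibly empty, subsets of $V$. Its *order* is $\max\{|A|,|B|\}$. A set $S$ *separates* $\pi$ if $A\subseteq S$ and $B\cap S=\emptyset$. We write $\lambda(\pi)$, $\lambda(A,B)$ or $\lambda_f(A,B)$ for the minimum of $f$ over all sets separating $\pi$. In a graph or digraph this is the value of a maximum flow from $A$ to $B$.

Suppose that $f$ is the cut function of an undirected graph, that $T\subseteq V$ is nonempty and of even size, and that $\mathcal F$ consists of the sets meeting $T$ in an odd number of nodes. Then $\mu$ is the capacity of a minimum $T$-cut. Rizzi [12, Theorem 4.1] showed that $T$ can be partitioned into couples $\{u,v\}$, each with $\lambda(u,v)\ge\mu$. Every $T$-cut splits one of the couples, whatever the capacities are. Hence the partition and one flow per couple prove that no $T$-cut has capacity below $\mu$.

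For a general family, define an *$\mathcal F$-pairing* to be a set $\mathcal P$ of pairs such that every member of $\mathcal F$ separates at least one of them. Its *order* is the largest order of its pairs, and its *value* is
$$val(\mathcal P)=\min_{\pi\in\mathcal P}\lambda(\pi).$$
We address two questions:

- For which families is $\mu$ always the maximum value of an $\mathcal F$-pairing of bounded order?
- Can an optimal pairing be chosen so that it is easy to recognize as an $\mathcal F$-pairing?

The answers involve one parameter. The family $\mathcal F$ has *depth* at most $d$ if, for every submodular $f$, every $S\in\mathcal F$ with $f(S)=\mu$ separates a pair $\pi$ of order at most $d$ with $\lambda(\pi)=\mu$.

This parameter comes from earlier work on algorithms. Minimum odd cuts were found by Padberg and Rao [11] and minimum even cuts by Barahona and Conforti [2]. Grötschel, Lovász and Schrijver [7] minimized submodular functions over triple families. Goemans and Ramakrishnan [6] treated the wider class of parity families by fixing one node on each side. Nägele, Sudakov and Zenklusen [9] treated a congruence modulo a prime power $m$ by fixing $m-1$ nodes on each side. Depth at most $d$ is essentially their condition that $\mathcal F$ and its family of complements be "$d$-good". For $T$-cuts, much faster algorithms now follow from fast constructions of Gomory-Hu trees, such as [1]. Our subject is the min-max relation.

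The definition of depth concerns only the optimal members of $\mathcal F$, whereas a pairing must account for every member. When the argument of [6, 9] is applied to an arbitrary $S\in\mathcal F$, it yields only $\lambda(\pi)\ge 2\mu-f(S)$. The main work below is to remove this loss.

We prove that if $\mathcal F$ has depth at most $d$, where $d\ge1$, then for every submodular $f$ there is an $\mathcal F$-pairing of value $\mu$ and order at most $2d(d+1)$. For $d=1$, order one suffices, and Rizzi's theorem is a special case. Conversely, no order smaller than the depth works for all $f$. To our knowledge, no relation of this kind was known even for cuts that are odd with respect to three given sets, or for cuts with a prescribed number of nodes modulo $3$.

Section 2 collects consequences of bounded depth. Section 3 gives a test for pairings which does not use $f$. Section 4 proves the min-max theorem and shows that an optimal pairing passes the test. Section 5 treats parity families and $T$-cuts, and Section 6 treats polynomial constraints.

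## 2 Switching and shrinking

Put $\overline S=V\setminus S$. To *switch* an instance is to replace $\mathcal F$ by $\{\overline S:S\in\mathcal F\}$, the function $f$ by $X\mapsto f(\overline X)$, and every pair $(A,B)$ by $(B,A)$. The definitions immediately give the following.

**Observation 2.1** *Switching preserves submodularity, depth, $\mu$, and the values $\lambda$.*

The next lemma lets us shrink any member of $\mathcal F$, optimal or not.

**Lemma 2.2** *Let $\mathcal F$ have depth at most $d$. Let $S\in\mathcal F$, let $h:2^S\to\mathbb R$ be submodular, and let $\tau\in\mathbb R$. Suppose that every $A\subseteq S$ with $|A|\le d$ lies in a set $X\subseteq S$ with $h(X)<\tau$. Then $h(Z)<\tau$ for some $Z\in\mathcal F$ with $Z\subseteq S$.*

*Proof:* Suppose not. In particular $h(S)\ge\tau$. Obtain $h'$ from $h$ by lowering the value at $S$ to $\tau$. This preserves submodularity, because in the inequality for two incomparable sets, $S$ can occur only as their union.

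Put $f(X)=h'(X\cap S)+N|X\setminus S|$. This function is submodular, and for large $N$ the set $S$ minimizes it over $\mathcal F$. Hence $S$ separates a pair $(A,B)$ of order at most $d$ with $\lambda_f(A,B)=\tau$. The set $X$ supplied for $A$ also separates $(A,B)$, and $f(X)\le h(X)<\tau$, a contradiction. □

Call a family $\mathcal G$ *$d$-flexible* if it has the following property. Whenever $S\in\mathcal G$ and $Y_0,\dots,Y_d$ are pairwise disjoint sets, all inside $S$ or all inside $\overline S$, there is a nonempty index set $I$ with
$$S\,\triangle\bigcup_{i\in I}Y_i\in\mathcal G.$$
This property is also preserved by switching.

**Lemma 2.3** *Let $\mathcal F$ have depth at most $d$. Then $\mathcal F$ is $d$-flexible, and so is $\mathcal F_P=\{Q\subseteq V:P\cap Q\in\mathcal F\}$ for every $P\subseteq V$.*

*Proof:* Consider $\mathcal F$ first. By switching, assume that the $Y_i$ lie in $S$. If one of them is empty there is nothing to prove, so choose $y_i\in Y_i$ for each $i$.

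For $X\subseteq S$, let $e(X)$ be the number of nodes of $S\setminus\bigcup_iY_i$ missing from $X$, plus $\sum_i|Y_i\cap X|\,|Y_i\setminus X|$. This function is submodular, since each product is the cut function of a complete graph. Put
$$h(X)=(d+1)e(X)-|\{i:y_i\notin X\}|.$$
Then $h$ is submodular, and $h(X)<0$ exactly when $X=S\setminus\bigcup_{i\in I}Y_i$ with $I\neq\emptyset$. Every subset of $S$ with at most $d$ nodes lies in some $S\setminus Y_i$. Now apply Lemma 2.2 with $\tau=0$.

For $Q\in\mathcal F_P$, apply the flexibility of $\mathcal F$ to $P\cap Q$ and the sets $P\cap Y_i$. □

A *lattice* is a nonempty family closed under union and intersection. If some member of a lattice $\mathcal L$ contains $C$, then $\mathcal L[C]$ denotes the smallest such member. The following lemma is an abstract form of an argument for group constraints due to Nägele, Nöbel, Santiago and Zenklusen [8, Theorem 10].

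**Lemma 2.4** *Let $\mathcal G$ be $d$-flexible, let $\mathcal L$ be a lattice, and let $S\in\mathcal G\cap\mathcal L$.*

*i) There is $C\subseteq S$ with $|C|\le d$ and $\mathcal L[C]\in\mathcal G$.*

*ii) There is $C\subseteq\overline S$ with $|C|\le d$ such that the largest member of $\mathcal L$ disjoint from $C$ belongs to $\mathcal G$.*

*Proof:* Let $Z\subseteq S$ be a minimal member of $\mathcal G\cap\mathcal L$. Choose a minimal $C\subseteq Z$ with $\mathcal L[C]=Z$. For $v\in C$ put $Z_v=\mathcal L[C\setminus\{v\}]$ and $Y_v=Z\setminus Z_v\ne\emptyset$.

For distinct $v,w\in C$, the set $Z_v\cup Z_w$ belongs to $\mathcal L$ and contains $C$, so it equals $Z$. Thus the $Y_v$ are pairwise disjoint. Removing one or more of them from $Z$ leaves an intersection of sets $Z_v$. This is a smaller member of $\mathcal L$, so it is not in $\mathcal G$. Flexibility gives $|C|\le d$, which proves $i)$. Switching gives $ii)$. □

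## 3 Recognizing pairings: an algorithm

Deciding whether a given set of pairs is an $\mathcal F$-pairing is coNP-hard. Indeed, for $\mathcal F=2^V$ and order three, it includes deciding whether a 3-DNF formula is a tautology. We therefore give a test which accepts only pairings, though not necessarily all of them.

Fix integers $D\ge d\ge1$. Let $\mathcal F$ have depth at most $d$ and be given by a membership oracle. Let $\mathcal Q$ be a set of pairs, and let $\pi=(A,B)$ be a pair. A pair $(A',B')$ is *near* $\pi$ if $|A'\setminus A|\le1$ and $|B'\setminus B|\le1$. A set $S\in\mathcal F$ separating $\pi$ is called:

- a *lower witness* for $\pi$ if it separates no $(A',B')\in\mathcal Q$ which is near $\pi$ or has $B'\subseteq B$;
- an *upper witness* for $\pi$ if it separates no $(A',B')\in\mathcal Q$ which is near $\pi$ or has $A'\subseteq A$.

The input of the algorithm is a set $\mathcal P$ of pairs of order at most $D$.

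---

**Algorithm 1** TEST_PAIRING $(\mathcal F,\mathcal P,d,D)$

1. $\mathcal Q\leftarrow\mathcal P$;
2. while some pair $\pi\notin\mathcal Q$ of order at most $D$ has no lower witness or has no upper witness, add $\pi$ to $\mathcal Q$;
3. if $(\emptyset,\emptyset)\in\mathcal Q$ then accept, else reject.

---

### Correctness

**Lemma 3.1** *If Algorithm 1 accepts $\mathcal P$, then $\mathcal P$ is an $\mathcal F$-pairing.*

*Proof:* Suppose that $S\in\mathcal F$ separates no pair of $\mathcal P$. As long as $S$ separates no pair of $\mathcal Q$, it is a witness of both kinds for every pair that it separates. So no such pair ever enters $\mathcal Q$. Since $S$ separates $(\emptyset,\emptyset)$, the algorithm rejects. □

### Time Complexity

We explain how to search for a lower witness for $\pi=(A,B)$. Upper witnesses are handled by switching.

Let $\mathcal L$ consist of all sets $X$ which separate $\pi$ and separate no pair of $\mathcal Q$ near $\pi$. Among the sets separating $\pi$, each of these near pairs either excludes every set or imposes a condition of one of the forms
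$$v\notin X,\qquad u\in X,\qquad v\in X\Rightarrow u\in X.$$
Hence $\mathcal L$ is empty or a lattice. For any $C$, a graph search finds $\mathcal L[C]$ or shows that it does not exist.

Suppose that $S$ is a lower witness. By Lemmas 2.3 and 2.4, $\mathcal L[C]\in\mathcal F$ for some $C\subseteq S$ with $|C|\le d$. We have $\mathcal L[C]\subseteq S$. If $\mathcal L[C]$ separated a pair $(A',B')\in\mathcal Q$ with $B'\subseteq B$, then so would $S$. Therefore $\mathcal L[C]$ is a lower witness too.

It is thus enough to try at most $(n+1)^d$ sets. There are at most $(n+1)^{2D}$ pairs of order at most $D$, so the algorithm takes $(n+1)^{O(D)}$ steps and membership queries.

## 4 $\mathcal F$-pairings: a good characterization for families of bounded depth

Define $D(1)=1$ and $D(d)=2d(d+1)$ for $d\ge2$.

**Theorem 4.1** *Let $\mathcal F\subseteq2^V$ be nonempty.*

*i) Suppose that $\mathcal F$ has depth at most $d$, where $d\ge1$. Then, for every submodular $f$,*
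$$\min_{S\in\mathcal F}f(S)=\max\{val(\mathcal P):\mathcal P\text{ is an }\mathcal F\text{-pairing of order at most }D(d)\}.$$
*The maximum is attained by a pairing which Algorithm 1 accepts with $D=D(d)$.*

*ii) Conversely, if for every submodular $f$ there is an $\mathcal F$-pairing of order at most $D$ and value $\mu_f(\mathcal F)$, then $\mathcal F$ has depth at most $D$.*

The proof uses Lemmas 4.2 and 4.3 below and the following notation. For $\pi=(A,B)$ and $\sigma=(A',B')$ write $\pi+\sigma=(A\cup A',B\cup B')$. Given $\varepsilon\ge0$, a set $S$ is *$\varepsilon$-flat at $\pi$* if it separates $\pi$ and
$$\lambda(\pi+\sigma)\le\lambda(\pi)+\varepsilon$$
for every pair $\sigma$ of order at most one which $S$ separates.

*Proof:* Let $\mathcal P$ be an $\mathcal F$-pairing and let $S\in\mathcal F$ have $f(S)=\mu$. Then $S$ separates some $\pi\in\mathcal P$, so $val(\mathcal P)\le\lambda(\pi)\le\mu$. This proves that the maximum is at most $\mu$, and it also proves $ii)$.

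To finish $i)$, put $D=D(d)$ and let $\mathcal P$ consist of all pairs $\pi$ of order at most $D$ with $\lambda(\pi)\ge\mu$. By Lemma 3.1 it suffices to show that Algorithm 1 accepts $\mathcal P$.

Suppose that it rejects, and consider the final set $\mathcal Q$. Call a pair *open* if it has order at most $D$ and is not in $\mathcal Q$. Then $(\emptyset,\emptyset)$ is open, and:

(a) every open pair $\pi$ has $\lambda(\pi)<\mu$ and has witnesses of both kinds;

(b) if $(A,B)$ is open, $A'\subseteq A$ and $B'\subseteq B$, then $(A',B')$ is open.

For (b), note that $(A',B')$ is near $(A,B)$ and is separated by any witness for $(A,B)$.

*Case 1: $d=1$.* Let $S$ be a witness for $(\emptyset,\emptyset)$. Every pair of order at most one which $S$ separates is near $(\emptyset,\emptyset)$, and hence is open. By (a), $S$ is $\varepsilon$-flat at $(\emptyset,\emptyset)$ for some $\varepsilon<\mu-\lambda(\emptyset,\emptyset)$. Lemma 4.2, applied to $\mathcal G=\mathcal F$, gives $Q\in\mathcal F$ with $f(Q)<\mu$, a contradiction.

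*Case 2: $d\ge2$.* Among the open pairs of order at most $d$, choose $\pi_0$ with $\lambda(\pi_0)$ largest. Put
$$\Delta=\mu-\lambda(\pi_0)>0,\qquad\varepsilon=\frac{\Delta}{2d^2}.$$
Given $\pi_j$, look for a pair $\sigma$ of order at most one such that $\pi_j+\sigma$ is an open pair and $\lambda(\pi_j+\sigma)>\lambda(\pi_j)+\varepsilon$. If there is one, set $\pi_{j+1}=\pi_j+\sigma$. By (a), this process stops after fewer than $2d^2$ steps. Let $\pi=(A,B)$ be the last pair. It is open, and its order is less than $d+2d^2=D-d$. Moreover:

(c) every witness $S$, of either kind, for an open pair $(A\cup A',B)$ is $\varepsilon$-flat at $\pi$.

Indeed, let $S$ separate a pair $\sigma$ of order at most one. Then $\pi+\sigma$ has order at most $D$, is near $(A\cup A',B)$, and is separated by $S$. So it is open, and the stopping rule gives $\lambda(\pi+\sigma)\le\lambda(\pi)+\varepsilon$.

Take a lower witness $S_1$ for $\pi$. By (c) and Lemma 4.3 there is $A'\subseteq S_1$ with $|A'|\le d$ and
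$$\lambda(A',B)\ge\mu-\Delta/2.\tag{1}$$
The pair $(A\cup A',B)$ has order at most $D$ and is separated by the lower witness $S_1$, so it is open.

Take an upper witness $S_2$ for $(A\cup A',B)$. By (c) it is also $\varepsilon$-flat at $\pi$. Lemma 4.3 gives $B'\subseteq\overline{S_2}$ with $|B'|\le d$ and
$$\lambda(A,B')\ge\mu-\Delta/2.\tag{2}$$
The pair $(A\cup A',B\cup B')$ has order at most $D$ and is separated by the upper witness $S_2$, so it is open. By (a), some set $X$ separates it and has $f(X)<\mu$.

By (b), the pair $(A',B')$ is open as well. Its order is at most $d$, so by the choice of $\pi_0$ some set $Y$ separates it and has $f(Y)\le\mu-\Delta$.

Now $X\cap Y$ separates $(A',B)$ and $X\cup Y$ separates $(A,B')$. From (1), (2) and submodularity,
$$2\mu-\Delta\le f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)<2\mu-\Delta,$$
a contradiction. □

**Lemma 4.2** *Let $\mathcal G$ be $d$-flexible, where $d\ge1$, and let $S\in\mathcal G$ be $\varepsilon$-flat at $\pi$. Then some $Q\in\mathcal G$ separates $\pi$ and satisfies $f(Q)\le\lambda(\pi)+d^2\varepsilon$.*

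*Proof:* We work in the lattice of sets separating $\pi$. The *excess* of such a set $X$ is $f(X)-\lambda(\pi)$. Excess is nonnegative and submodular. Consequently, the excess of a union or an intersection is at most the sum of the excesses of its terms.

Call a set *light* if it separates $\pi$ and has excess at most $\varepsilon$. Let $\mathcal L$ be the lattice generated by the light sets. For $W\subseteq S$ and $W'\subseteq\overline S$, each of size at most one, flatness provides a light set $X_{W,W'}$ separating $(W,W')$. Hence
$$S=\bigcup_W\bigcap_{W'}X_{W,W'}\in\mathcal L.$$
By Lemma 2.4 $ii)$ there is a set $C$ with $|C|\le d$ such that the largest member $U$ of $\mathcal L$ disjoint from $C$ belongs to $\mathcal G$.

Write $U$ as a union of intersections of light sets. In each intersection keep, for every $u\in C$, one factor avoiding $u$, and discard the other factors. If $C=\emptyset$, keep any one factor. The enlarged intersection is a member of $\mathcal L$ disjoint from $C$, so it still lies in $U$. Thus $U$ is a union of one or more sets of excess at most $d\varepsilon$.

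For $W\subseteq U$ with $|W|\le1$, let $K(W)$ be the smallest minimizer of $f$ among the sets which separate $\pi$, contain $W$ and lie in $U$. It exists because these minimizers are closed under intersection. By the previous paragraph, its excess is at most $d\varepsilon$.

We claim that $W'\subseteq K(W)$ implies $K(W')\subseteq K(W)$. Indeed $f(K(W)\cup K(W'))\ge f(K(W))$, so $f(K(W)\cap K(W'))\le f(K(W'))$. This intersection contains $W'$, and therefore equals $K(W')$.

By the claim, the unions of one or more sets $K(W)$ form a lattice $\mathcal L'$. It contains $U$, and $\mathcal L'[W]=K(W)$ for $|W|\le1$. Apply Lemma 2.4 $i)$ to $U$ and $\mathcal L'$. It gives a set $Q\in\mathcal G$ which is a union of at least one and at most $d$ sets $K(W)$. The excess of $Q$ is at most $d^2\varepsilon$. □

**Lemma 4.3** *Let $\mathcal F$ have depth at most $d$, where $d\ge1$, and let $S\in\mathcal F$ be $\varepsilon$-flat at $(A,B)$. Then there are $A'\subseteq S$ and $B'\subseteq\overline S$, each of size at most $d$, with*
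$$\lambda(A',B)\ge\mu-d^2\varepsilon\qquad\text{and}\qquad\lambda(A,B')\ge\mu-d^2\varepsilon.$$

*Proof:* By switching it suffices to find $A'$. Put $\tau=\mu-d^2\varepsilon$, and suppose that $\lambda(A',B)<\tau$ for all $A'\subseteq S$ with $|A'|\le d$. For $X\subseteq S$ define
$$h(X)=\min\{f(P):P\subseteq V\setminus B,\ P\cap S=X\}.$$
If $P$ and $P'$ attain $h(X)$ and $h(X')$, then $P\cap P'$ and $P\cup P'$ are admissible for $X\cap X'$ and $X\cup X'$. Hence $h$ is submodular.

By our supposition, Lemma 2.2 applies to $h$. It gives a set $P$ with
$$P\cap B=\emptyset,\qquad P\cap S\in\mathcal F,\qquad f(P)<\tau.$$
Thus $S$ belongs to $\mathcal F_P$, which is $d$-flexible by Lemma 2.3. Apply Lemma 4.2 to $\mathcal F_P$. It gives a set $Q$ separating $(A,B)$ with $P\cap Q\in\mathcal F$ and $f(Q)\le\lambda(A,B)+d^2\varepsilon$.

The set $P\cup Q$ also separates $(A,B)$, so $f(P\cup Q)\ge\lambda(A,B)$. Therefore
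$$f(P\cap Q)\le f(P)+f(Q)-f(P\cup Q)<\tau+d^2\varepsilon=\mu.$$
This contradicts $P\cap Q\in\mathcal F$. □

For cut functions and fixed $d$, Theorem 4.1 supplies a certificate of polynomial size with the same two parts as Rizzi's. One part is a pairing, checked without the capacities. The other is a flow for each pair.

The theorem also shows that the constrained minimum depends only on the values $\lambda(\pi)$ for pairs of bounded order, and depends on them monotonically.

**Corollary 4.4** *Let $f$ and $h$ be submodular on $2^V$, let $\omega:\mathbb R\to\mathbb R$ be nondecreasing, and let $d\ge1$. Suppose that $\lambda_h(\pi)\ge\omega(\lambda_f(\pi))$ for all pairs of order at most $D(d)$. Then $\mu_h(\mathcal F)\ge\omega(\mu_f(\mathcal F))$ for every nonempty family $\mathcal F$ of depth at most $d$.*

*Proof:* Take an optimal pairing for $f$ from Theorem 4.1. Its value under $h$ is at least $\omega(\mu_f(\mathcal F))$ and at most $\mu_h(\mathcal F)$. □

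For example, let $f$ count the edges in a cut of an undirected graph. Nash-Williams [10] proved that the graph has an orientation whose out-degree function $h$ satisfies $\lambda_h(u,v)\ge\lfloor\lambda_f(u,v)/2\rfloor$ for all distinct $u,v$. Pairs with an empty side have value zero under both functions. So in this orientation at least $\lfloor\mu_f(\mathcal F)/2\rfloor$ arcs leave each member of each family $\mathcal F$ of depth at most one. Rizzi [12] drew this conclusion for $T$-cuts.

## 5 Parity families and minimum $T$-cuts

To apply Theorem 4.1 we need bounds on depth. The criterion below is due in substance to Nägele, Sudakov and Zenklusen [9, Section 2], who built on [6]. We include the short proof.

A *$d$-cover* of $S$ is a family of subsets of $S$ such that every subset of $S$ with at most $d$ nodes lies in one of them.

**Lemma 5.1** *Suppose that, for every $S\in\mathcal F$ and every $d$-cover of $S$, some intersection of one or more sets of the cover belongs to $\mathcal F$. Suppose that the same holds after switching. Then $\mathcal F$ has depth at most $d$.*

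*Proof:* Let $S\in\mathcal F$ have $f(S)=\mu$. For $A\subseteq S$ with $|A|\le d$, let $K_A$ minimize $f$ among the sets between $A$ and $S$. For $X\subseteq S$ we have $f(X\cup K_A)\ge f(K_A)$, and hence $f(X\cap K_A)\le f(X)$.

The sets $K_A$ form a $d$-cover, so some intersection of them belongs to $\mathcal F$. By the last inequality, any factor $K_A$ of that intersection has $f(K_A)\ge\mu$. Thus $f\ge\mu$ on all sets between this $A$ and $S$. Switching gives $B\subseteq\overline S$ with $|B|\le d$ such that $f\ge\mu$ on all sets between $S$ and $\overline B$. Every $X$ separating $(A,B)$ now satisfies
$$f(X)\ge f(X\cap S)+f(X\cup S)-f(S)\ge\mu.\qquad\square$$

Following [6], $\mathcal F$ is a *parity family* if, whenever $X,Y\notin\mathcal F$, either both or neither of $X\cap Y$ and $X\cup Y$ belong to $\mathcal F$.

**Corollary 5.2** *A nonempty family $\mathcal F$ has a pairing of order at most one and value $\mu_f(\mathcal F)$ for every submodular $f$ if and only if it is a parity family.*

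*Proof:* By Theorem 4.1 we must show that the parity families are exactly the families of depth at most one.

Let $\mathcal F$ have depth at most one and let $X,Y\notin\mathcal F$. If one of $X\cap Y$ and $X\cup Y$ belongs to $\mathcal F$, apply $1$-flexibility to it with the sets $X\setminus Y$ and $Y\setminus X$. This shows that the other belongs to $\mathcal F$ too.

The converse is essentially the theorem of [6]. Let $\mathcal F$ be a parity family. Let $\mathcal H$ consist of the intersections of one or more sets of a $1$-cover of $S$, and suppose that $\mathcal H\cap\mathcal F=\emptyset$. By induction on $r$, no union of $r\ge1$ members of $\mathcal H$ is in $\mathcal F$. For the inductive step, both $H_1\cup\dots\cup H_{r-1}$ and its intersection with $H_r$ are unions of $r-1$ members of $\mathcal H$, so the parity condition applies. In particular $S\notin\mathcal F$. Switching preserves parity families, so Lemma 5.1 gives depth at most one. □

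We now recover pairings that partition $T$. For undirected graphs the next statement is Rizzi's theorem. It also covers digraphs and hypergraphs; related uncrossing results for directed odd cuts were given by Benczúr and Fülöp [3]. The description of minimum odd cuts by pairwise cut values has recently been used in [4].

**Corollary 5.3** *Let $f\ge0$ be submodular with $f(\emptyset)=f(V)=0$, and let $T\subseteq V$ be nonempty and of even size. Then*
$$\min_{|S\cap T|\text{ odd}}f(S)=\max_{\mathcal M}\ \min_{\{u,v\}\in\mathcal M}\min\{\lambda(u,v),\lambda(v,u)\},$$
*where $\mathcal M$ ranges over the partitions of $T$ into couples.*

*Proof:* The sets meeting $T$ oddly form a parity family $\mathcal F$. Each $\mathcal M$, with its couples taken in both directions, is an $\mathcal F$-pairing. So the right side is at most $\mu$, and equality is clear if $\mu=0$.

Assume $\mu>0$. Draw an arc $uv$ whenever $\lambda(u,v)\ge\mu$. Pairs with an empty side have value zero, so by Corollary 5.2 an arc leaves every member of $\mathcal F$. Each strong component of this digraph is the difference of two nested sets with no leaving arc. It therefore contains an even number of nodes of $T$.

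Form the couples inside strong components. Any set splitting a couple is left by an arc, and so has value at least $\mu$. □

## 6 Polynomial constraints as a generalization of parity

Let $\Gamma$ be any abelian group. A *polynomial of degree at most $k$* is a function $p:2^V\to\Gamma$ of the form
$$p(S)=\sum_{M\subseteq S,\ |M|\le k}a_M,\qquad a_M\in\Gamma.$$
The inclusion-exclusion argument and the encoding of congruences below follow the method of [9].

**Theorem 6.1** *Let $p$ be a nonzero polynomial of degree at most $k$, where $k\ge1$, and let $\mathcal F=\{S:p(S)\ne0\}$. Then $\mathcal F$ has depth at most $k$. Hence, for every submodular $f$, there is an $\mathcal F$-pairing of value $\mu$ and order at most $D(k)$ which Algorithm 1 accepts.*

*Proof:* Let $K_1,\dots,K_r$ be a $k$-cover of $S\in\mathcal F$. Every $M\subseteq S$ with $|M|\le k$ lies in some $K_i$. Inclusion-exclusion, applied to each $M$, gives
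$$p(S)=\sum_{\emptyset\ne I\subseteq\{1,\dots,r\}}(-1)^{|I|+1}\,p\Big(\bigcap_{i\in I}K_i\Big).$$
Since $p(S)\ne0$, one of these intersections belongs to $\mathcal F$.

The function $X\mapsto p(\overline X)$ also has degree at most $k$, as one sees by replacing each indicator variable $x_v$ by $1-x_v$. So Lemma 5.1 applies, and then Theorem 4.1. □

**Corollary 6.2** *Let $\mathcal F$ be one of the following families, and assume that it is nonempty. For every submodular $f$, the minimum of $f$ over $\mathcal F$ equals the maximum value of an $\mathcal F$-pairing of the stated order. For fixed $t$ and $m$, some optimal pairing is accepted by Algorithm 1 in polynomial time.*

*i) The sets $S$ with prescribed parities of $|S\cap T_1|,\dots,|S\cap T_t|$, where $t\ge1$: order at most $2t(t+1)$.*

*ii) The sets $S\ne\emptyset,V$ with $|S\cap T|$ even: order at most $12$.*

*iii) The sets $S$ with $\sum_{v\in S}\gamma(v)\equiv r\pmod m$, where $\gamma$ is integral and $m\ge2$ is a prime power: order at most $2m(m-1)$.*

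*Proof:* For $i)$, multiply $t$ affine functions over $\mathbb Z_2$ to obtain a polynomial of degree at most $t$.

For $ii)$, fix distinct $u,v$ and require that $|S\cap T|$ be even and $|S\cap\{u,v\}|$ be odd. This gives depth at most two, and $\mathcal F$ is the union of these families. Taking a union does not increase a bound on depth, since an optimal member of the union is optimal in any constituent family containing it.

For $iii)$, let $m$ be a power of the prime $q$, and assume $\gamma\ge0$ and $0\le r<m$. Put $N(S)=m-1-r+\sum_{v\in S}\gamma(v)$. By Lucas's theorem, $\binom{N(S)}{m-1}$ is nonzero modulo $q$ exactly when $N(S)\equiv-1\pmod m$, that is, when $S\in\mathcal F$. This binomial coefficient counts the choices of $m-1$ objects from a collection with $\gamma(v)$ objects for each $v\in S$ and $m-1-r$ further objects. Grouping the choices by the nodes they involve shows that it is a polynomial of degree at most $m-1$. □

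Part $i)$ includes the $t$-set odd cut problem of Geelen and Kapadia [5].

**Remark 6.3** The order must grow with the modulus. Take $n\ge m-1$, $f(S)=|S|$, and the constraint $|S|\equiv m-1\pmod m$. Then $\mu=m-1$ and $\lambda(A,B)=|A|$, so an optimal pairing has order at least $m-1$.

For a family of depth exactly $d\ge2$, Theorem 4.1 places the least order that works for all submodular functions between $d$ and $2d(d+1)$. We do not know whether order $O(d)$ always suffices.

## References

[1] A. Abboud, J. Li, D. Panigrahi and T. Saranurak, All-pairs max-flow is no harder than single-pair max-flow: Gomory-Hu trees in almost-linear time. Proceedings of FOCS (2023).

[2] F. Barahona and M. Conforti, A construction for binary matroids. Discrete Mathematics 66 (1987) 213–218.

[3] A.A. Benczúr and O. Fülöp, Fast algorithms for even/odd minimum cuts and generalizations. Proceedings of ESA (2000) 88–99.

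[4] A.E. Black, C. Hertrich, S. Kober and G. Loho, Two linear programs are better than one. arXiv:2610.15909 (2026).

[5] J. Geelen and R. Kapadia, Computing girth and cogirth in perturbed graphic matroids. Combinatorica 38 (2018) 167–191.

[6] M.X. Goemans and V.S. Ramakrishnan, Minimizing submodular functions over families of sets. Combinatorica 15 (1995) 499–513.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[8] M. Nägele, C. Nöbel, R. Santiago and R. Zenklusen, Advances on strictly $\Delta$-modular IPs. arXiv:2302.07029 (2023).

[9] M. Nägele, B. Sudakov and R. Zenklusen, Submodular minimization under congruency constraints. Combinatorica 39 (2019) 1351–1386.

[10] C.St.J.A. Nash-Williams, On orientations, connectivity and odd-vertex-pairings in finite graphs. Canadian Journal of Mathematics 12 (1960) 555–567.

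[11] M.W. Padberg and M.R. Rao, Odd minimum cut-sets and $b$-matchings. Mathematics of Operations Research 7 (1982) 67–80.

[12] R. Rizzi, Minimum $T$-cuts and optimal $T$-pairings. Manuscript, Università di Padova (March 9, 1998).
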